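# Optimal Unbiased Private Mean Estimation via Private Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sample size $n$ is fixed, no $\varepsilon$-differentially private estimator of a mean is unbiased, even for Gaussian data. Under bounded variance, reducing the bias to a small $\beta$ costs mean squared error $\Omega(1/(\varepsilon n\beta)^2)$ (Kamath et al., 2023). We determine this tradeoff for estimators that decide when to stop. Here $n$ bounds the *expected* number of samples, and the privacy guarantee also covers the halting time. Given a bounded $p$-th moment with $p>2$, we obtain an exactly unbiased estimator that attains the minimax rate of the best biased one. For $p=2$ the optimal error is $\Theta\big(\log(2+\frac1{\beta^2\varepsilon n})/(\varepsilon n)\big)$, so the price of low bias drops from polynomial to logarithmic. We also show that the halting time of an unbiased rule can have every moment of order below $2-2/p$, but not that of order $2-2/p$. For symmetric distributions, Gaussians included, we give an unbiased rule whose halting time has exponential tails.

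## 1 Introduction

Estimating a mean from i.i.d. samples is a basic step in learning, whether the quantity is a risk, a gradient or a treatment effect. Such estimates are often averaged over many sites, studies or iterations. Averaging reduces variance and leaves bias untouched, so one would like each estimate to be *unbiased*, as the sample mean is.

Differential privacy (Dwork et al., 2006) makes this difficult. The standard $\varepsilon$-differentially private ($\varepsilon$-DP) estimator clips the samples and adds noise to their average. On a known bounded domain no clipping is needed, and unbiased mechanisms are well understood (Nikolov and Tang, 2024). For unbounded data, clipping shifts the mean.

To be precise, let $\mathcal P_p$ be the class of distributions on $\mathbb R$ with $\mathbb E|X|^p\le1$, where $p\ge2$. With $n$ samples and no constraint on bias, the minimax mean squared error (MSE) under $\varepsilon$-DP is of order $1/n+(\varepsilon n)^{-2+2/p}$ (Barber and Duchi, 2014; see also Kamath et al., 2020).

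Kamath et al. (2023) proved that the bias cannot be removed. Their *trilemma* states that under bounded variance, a small bias $\beta$ forces MSE $\Omega(1/(\varepsilon n\beta)^2)$. They construct unbiased $(\varepsilon,\delta)$-DP estimators for symmetric distributions, and they show that with $\delta=0$ none exists even for Gaussians.

These results fix the sample size in advance, a restriction that is known to matter for unbiased estimation. The reciprocal of a coin's heads probability has no unbiased estimator from a fixed number of tosses, yet the waiting time for the first head is one (Haldane, 1945; Girshick et al., 1946). Private stopping rules have been studied for bounded observations (Sajed and Sheffet, 2019). To our knowledge, it was not known whether a private stopping rule can estimate the mean of unbounded data without bias, or at what cost.

**Our Contribution and Organization.** We answer both questions. Let $\mathrm{Risk}_p(n,\varepsilon,\beta)$ be the infimum of the worst-case MSE over $\mathcal P_p$, taken over $\varepsilon$-DP stopping rules that have bias at most $\beta$ and expected sample size at most $n$ throughout $\mathcal P_p$.

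**Theorem 1.1.** *Let $\varepsilon\le1$, $\varepsilon n\ge4$ and $\beta\ge0$. Up to factors depending only on $p$,*

$$
\mathrm{Risk}_p(n,\varepsilon,\beta)\asymp
\begin{cases}
\dfrac1n+(\varepsilon n)^{-2+2/p}, & p>2,\\[2mm]
\dfrac1{\varepsilon n}\log\Big(2+\dfrac1{\beta^2\varepsilon n}\Big), & p=2.
\end{cases}
$$

*In particular, $\beta=0$ costs a constant factor when $p>2$, and makes the risk infinite when $p=2$.*

Section 2 gives the preliminaries. Section 3 constructs a private stopping rule that selects a clipping radius. Section 4 calls it in epochs of doubling length to prove the upper bounds, and Section 4.1 proves the lower bounds. The same analysis identifies $2-2/p$ as the exact threshold for the moments of the halting time. Section 5 shows that symmetry permits exponential tails. For Gaussians of variance $\sigma^2\le1$ it gives a rule that is unbiased at every mean. When $|\mu|\le1$, this rule has variance $(1+o(1))\sigma^2/n+O(\log n/(\varepsilon n)^2)$ and reads $(1+o(1))n$ samples in expectation. Section 6 lists open questions.

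**Discussion.** Our rules occasionally read many more than $n$ samples, so they do not contradict the fixed-sample impossibility results. Expected sample size is the natural cost when many estimates are averaged, since it governs the total amount of data used. For example, take $k$ independent releases on $\mathcal P_2$ with $\beta^2=1/(k\varepsilon n)$. Their average has MSE $O(\log(2+k)/(k\varepsilon n))$, within a logarithm of what one curator could achieve with $kn$ samples. With $n$ fixed, the trilemma limits the average to order $1/(\sqrt k\,\varepsilon n)$.

We rely on two known debiasing devices. One is the randomly truncated telescoping sum of McLeish (2011) and Rhee and Glynn (2015), a finite version of which Ghazi et al. (2024) used to reduce bias in private optimization. The other is the lagged coupling of Glynn and Rhee (2014) and Jacob et al. (2020). The main new steps are the adaptive choice of radii that gives the sharp rate at $p=2$, a lower bound against all private stopping rules, and a coupling that can be carried out under pure privacy.

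## 2 Preliminaries

**Stopping Rules.** A stopping rule is a randomized algorithm that reads a stream $X_1,X_2,\dots$ in order, halts after $N$ entries, and releases an estimate $\hat\mu$. For accuracy, the entries are i.i.d. from a distribution $P$ with mean $\mu$ and variance $\sigma^2$, and the rule must halt almost surely. Its bias is $|\mathbb E\hat\mu-\mu|$ and its MSE is $\mathbb E(\hat\mu-\mu)^2$.

**Differential Privacy.** The output of a rule $\mathcal M$ is the *pair* $(N,\hat\mu)$, or $N=\infty$ if it never halts. The rule is $\varepsilon$-DP if $\Pr[\mathcal M(x)\in E]\le e^\varepsilon\Pr[\mathcal M(x')\in E]$ for every event $E$ and all streams $x,x'$ that differ in one entry. Adding $\delta$ to the right side defines $(\varepsilon,\delta)$-DP. Throughout, $\varepsilon\le1$ and $\varepsilon n\ge1$.

We use two standard $\varepsilon$-DP mechanisms (Dwork and Roth, 2014, Chapter 3). The *Laplace mechanism* adds $\mathsf{Lap}(2R/(\varepsilon m))$ to an average of $m$ values in $[-R,R]$. The *sparse vector technique* adds $\mathsf{Lap}(2/\varepsilon)$ to a threshold and independent $\mathsf{Lap}(4/\varepsilon)$ noise to each of a list of counts. It reports the first noisy count, if any, that falls below the noisy threshold.

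The following form of parallel composition is the one behind the epochs of Sajed and Sheffet (2019).

**Fact 2.1.** *Suppose a rule reads consecutive disjoint batches and accesses each through one $\varepsilon$-DP mechanism. Suppose the batch sizes, the mechanisms and the final output depend only on earlier mechanism outputs and on independent coins. Then the rule is $\varepsilon$-DP.*

For the lower bounds we need a variant of Lemma 6.1 of Karwa and Vadhan (2018).

**Fact 2.2.** *Let $\mathcal M$ be an $\varepsilon$-DP stopping rule and let $d_{\rm TV}(P,Q)\le t$. If an output event $E$ is contained in $\{N\le m\}$ or equals $\{N>m\}$, then*

$$
\Pr\nolimits_Q[E]\le(1+t(e^\varepsilon-1))^m\Pr\nolimits_P[E]\le e^{2\varepsilon tm}\Pr\nolimits_P[E].
$$

Both facts are proved in Appendix A.

**Concentration Bounds.** If $A\sim\mathsf{Lap}(w)$, then $\mathbb E|A|=w$, $\mathbb EA^2=2w^2$ and $\Pr[|A|>x]=e^{-x/w}$. Also $\mathbb Ee^{zA}=1/(1-z^2w^2)$ for $|z|<1/w$. A binomial variable $c$ with mean $\bar c$ satisfies $\Pr[c\ge x]\le e^{2\bar c-x}$ and $\Pr[c\le\bar c/2]\le e^{-\bar c/8}$.

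**Additional Notation.** We write $[x]_C$ for the projection of $x$ onto $[-C,C]$, $x_+$ for $\max(x,0)$, and $\|\cdot\|_\rho$ for the $L^\rho$ norm. The constants in $\lesssim$ and $O(\cdot)$ depend only on $p$ and on the parameter $r$ of Section 4.

## 3 A Private Stopping Rule for the Clipping Radius

Fix radii $C_i=2^iC_0$ for $i\ge0$, and let $\tau_i=\Pr[|X|>C_i]$. For a batch of size $m$, a good radius leaves about $1/\varepsilon$ samples outside (Amin et al., 2019), which means $\tau_i\approx1/(\varepsilon m)$. The sparse vector technique can search doubling radii for such a point (Dong and Yi, 2023).

We cannot afford a logarithmic loss in $\tau_i$, and we must control the second moment of the selected radius. We therefore let the sample size grow with the distance travelled, using a doubling search in the manner of Bentley and Yao (1976). Fix $\gamma\in(0,1/32]$ and set $T=4\log(4/\gamma)$.

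> **Algorithm 1: $\mathsf{Search}(j,m)$**
>
> For $K=1,2,4,\dots$, run the following *probe*.
> 1. Read a fresh batch of $Km$ samples. Let $c_i$ be the number with $|X|>C_i$.
> 2. Draw $B\sim\mathsf{Lap}(2/\varepsilon)$.
> 3. For $i=j+K-1,\dots,j+2K-2$, draw $A_i\sim\mathsf{Lap}(4/\varepsilon)$, and **return** $i$ if $c_i+A_i\le3TK/\varepsilon+B$.

Each probe is one $\varepsilon$-DP mechanism applied to its own batch. Call an index $i$ *light* if $\tau_i\le1/(\varepsilon m)$ and *heavy* if $\tau_i\ge10T/(\varepsilon m)$. Let $\ell$ be the first light index.

**Lemma 3.1.** *Algorithm 1 almost surely returns an index $k\ge j$. Moreover:*

*(a) it reads at most $(2(k-j)+1)m$ samples;*

*(b) $\Pr[k\text{ is heavy}]\le1/16$;*

*(c) $\mathbb E\,C_k^a\le(1+8\gamma)\,C_{\max(j,\ell)}^a$ for $a\in\{1,2\}$.*

*Proof.* For the analysis, let every probe be run in full. Call probe $K$ *good* if all $K+1$ of its noise variables have magnitude at most $TK/\varepsilon$, every light index has $c_i\le TK/\varepsilon$, and every heavy index has $c_i>5TK/\varepsilon$. A good probe never returns a heavy index and never passes a light one.

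The counts are monotone in $i$, so only the first light index and the last heavy index need checking. Their expected counts are at most $K/\varepsilon$ and at least $10TK/\varepsilon$, respectively. By the concentration bounds, each of the $K+3$ conditions fails with probability at most $e^{-TK/4}$. Hence

$$
\Pr[\text{probe }K\text{ is bad}]\le(K+3)e^{-TK/4}\le\gamma^K.
$$

Almost surely only finitely many probes are bad, so the search halts. Part (b) follows from $\sum_K\gamma^K\le2\gamma$. If probe $K$ returns $k$, then $k-j\ge K-1$ and $(2K-1)m$ samples were read, which gives (a).

For (c), suppose that $k>\max(j,\ell)$. Then the search passed the light index $k-1$. The probe $K$ containing that index is bad, and $k-j\le2K-1$. Therefore

$$
\mathbb E\big(C_k/C_{\max(j,\ell)}\big)^a\le1+\sum_{K\ge1}4^{2K-1}\gamma^K\le1+8\gamma.\qquad\blacksquare
$$

## 4 An Optimal Unbiased Private Estimator

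We start from the usual clipped mean and add corrections that move the clipping radius outward. The correction of epoch $s$ uses batches of size about $2^sn$. It is computed only with a small probability $q_s$, and is then weighted by $1/q_s$.

A natural first attempt fixes the radii in advance, at about $(\varepsilon2^sn)^{1/p}$. This is wasteful at $p=2$. With $L$ epochs, the sample budget allows $q_s\approx2^{-s}/L$. Each epoch then contributes noise variance of order $L/(\varepsilon n)$, for a total of $L^2/(\varepsilon n)$. No single distribution in $\mathcal P_2$ needs the largest permissible radius in every epoch, so we let Algorithm 1 choose the radii.

The parameters are $r\in[1,2)$, $\eta\in(0,1]$ and $L\in\{1,2,\dots,\infty\}$. Set

$$
\lambda=2-r,\quad\gamma=\lambda/32,\quad C_0=(\varepsilon n)^{1/p},\quad m_s=2^sn,\quad u_s=\frac1{\varepsilon m_s},\quad q_s=\eta2^{-rs}.
$$

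> **Algorithm 2: Debiased private mean**
> 1. Read $n$ samples. Let $\hat\mu$ be the average of $[X]_{C_0}$ plus $\mathsf{Lap}(2C_0u_0)$.
> 2. Draw an integer $0\le S\le L$ with $\Pr[S>s]=q_s$ for $0\le s<L$. Set $j_0=0$ and $R_0=C_0$.
> 3. For each epoch $s=0,\dots,S-1$:
>    - Set $j_{s+1}=\mathsf{Search}(j_s,m_s)$ and $R_{s+1}=C_{j_{s+1}}$.
>    - Read $m_s$ fresh samples. Let $G_s$ be the average of $[X]_{R_{s+1}}-[X]_{R_s}$ plus $\mathsf{Lap}(2R_{s+1}u_s)$.
>    - Add $G_s/q_s$ to $\hat\mu$.
> 4. **Return** $\hat\mu$.

**Theorem 4.1.** *Algorithm 2 is $\varepsilon$-DP.*

*Proof.* Each batch is accessed once, either by a probe or by the Laplace mechanism. Fact 2.1 applies. $\blacksquare$

For the accuracy analysis, define $j_s,R_s,G_s$ for all $s$ by letting the epochs run forever. These variables are independent of $S$ and of Step 1. Denote the total correction and the remaining tail by

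$$
Y=\sum_{s<S}\frac{G_s}{q_s},\qquad b_s=\int_{R_s}^\infty\Pr[|X|>x]\,dx\le\sum_{k\ge j_s}C_k\tau_k.\tag{1}
$$

With $\mu(C)=\mathbb E[X]_C$, we have

$$
\mathbb EG_s=\mathbb E\mu(R_{s+1})-\mathbb E\mu(R_s),\qquad|\mu-\mu(R_s)|\le b_s.\tag{2}
$$

The next two lemmas show that the radii are neither too large nor too small.

**Lemma 4.2.** *For $(a,\kappa)\in\{(1,1),(2,\lambda)\}$,*

$$
\sum_{s\ge0}u_s^\kappa\,\mathbb ER_{s+1}^a\lesssim C_0^au_0^\kappa+\sum_{k\ge0}C_k^a\tau_k^\kappa.
$$

*Proof.* Let $\ell_s$ be the first index $i$ with $\tau_i\le u_s$. Since $1+8\gamma\le2^{\kappa/2}$, Lemma 3.1(c) gives

$$
\mathbb ER_{s+1}^a\le2^{\kappa/2}(\mathbb ER_s^a+C_{\ell_s}^a).
$$

For $s=0$ the first summand can be dropped, because $j_0\le\ell_0$. By induction,

$$
\mathbb ER_{s+1}^a\le\sum_{t=0}^s2^{\kappa(s-t+1)/2}C_{\ell_t}^a.\tag{3}
$$

Multiply by $u_s^\kappa=2^{-\kappa(s-t)}u_t^\kappa$ and sum over $s$. The result is $\lesssim\sum_tu_t^\kappa C_{\ell_t}^a$. The terms with $\ell_t=0$ total $O(C_0^au_0^\kappa)$. The terms with $\ell_t=k+1$ have $u_t<\tau_k$, so they total $O(C_k^a\tau_k^\kappa)$. $\blacksquare$

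**Lemma 4.3.** *If $\mathbb E|X|<\infty$, then $\mathbb Eb_s\to0$. If also $\tau_0\le u_0$, then*

$$
\sum_{s\ge0}2^{rs}\,\mathbb Eb_s^2\lesssim u_0^r\sum_{k\ge0}C_k^2\tau_k^\lambda.
$$

*Proof.* Indices with $\tau_i=0$ contribute nothing to (1), so we omit them. Let $t_i$ be the first epoch in which $i$ is heavy. If $j_s\le i$, then each of the searches in epochs $t_i,\dots,s-1$ returned a heavy index. By Lemma 3.1(b),

$$
\Pr[j_s\le i]\le16^{-(s-t_i)_+}.\tag{4}
$$

Since $\sum_kC_k\tau_k\le2\mathbb E|X|$, the first claim follows from (1), (4) and dominated convergence.

If $\tau_0\le u_0$, then $t_i\ge1$, and minimality gives $2^{t_i}<20Tu_0/\tau_i$. As $2\le2^r<4$, (4) yields $\sum_s2^{rs}\Pr[j_s\le i]\lesssim(u_0/\tau_i)^r$. Squaring (1),

$$
\sum_s2^{rs}\,\mathbb Eb_s^2\le2\sum_{i\le k}C_i\tau_iC_k\tau_k\sum_s2^{rs}\Pr[j_s\le i]\lesssim u_0^r\sum_{i\le k}C_iC_k\tau_i^{1-r}\tau_k.
$$

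To finish, use $\tau_i^{1-r}\le\tau_k^{1-r}$ and $\sum_{i\le k}C_i\le2C_k$. $\blacksquare$

**Lemma 4.4.** *Let $P\in\mathcal P_p$ and $\Psi=C_0^2u_0^\lambda+\sum_kC_k^2\tau_k^\lambda$. Then*

$$
\mathrm{Var}(\hat\mu)\le\sigma^2/n+O(u_0^r\Psi/\eta).
$$

*Furthermore, epoch $s$ reads at most $2(j_{s+1}-j_s+1)m_s$ samples, and $\|j_{s+1}\|_2\le s+2$.*

*Proof.* Markov's inequality gives

$$
\tau_k\le C_k^{-p}=u_02^{-pk}.\tag{5}
$$

Clipping is $1$-Lipschitz, so Step 1 has variance at most $\sigma^2/n+8C_0^2u_0^2\le\sigma^2/n+8u_0^r\Psi$. Step 1 is independent of $Y$, so it remains to bound $\mathbb EY^2$. By the independence of $S$ and the inequality $2|xy|\le x^2+y^2$,

$$
\mathbb EY^2\le\sum_{s,t<L}\frac{\mathbb E|G_sG_t|}{q_{\min(s,t)}}=\sum_{s,t<L}2^{-r|s-t|/2}\,\frac{\mathbb E|G_sG_t|}{\sqrt{q_sq_t}}\lesssim\sum_{s<L}\frac{\mathbb EG_s^2}{q_s}.\tag{6}
$$

Given the radii, the variable averaged in $G_s$ has magnitude at most $R_{s+1}$ and expected magnitude $b_s-b_{s+1}\le b_s$. Since $1/m_s\le u_s$, the conditional second moment of $G_s$ is at most

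$$
b_s^2+R_{s+1}b_s/m_s+8R_{s+1}^2u_s^2\le2b_s^2+9R_{s+1}^2u_s^2.
$$

Now $2^{rs}u_s^2=u_0^ru_s^\lambda$, so Lemmas 4.2 and 4.3 bound (6) by $O(u_0^r\Psi/\eta)$.

The sample count follows from Lemma 3.1(a). By (5) we have $\ell_t\le t$, so (3) with $a=2$ gives $\mathbb E4^{j_{s+1}-s}\le3$. Since $x_+^2\le4^x$, we obtain $\|j_{s+1}\|_2\le s+\sqrt3$. $\blacksquare$

**Theorem 4.5.** *Let $p>2$, $1<r<2-2/p$ and $L=\infty$. Algorithm 2 is exactly unbiased for every distribution with a finite mean, and $\Pr[N=n]=1-\eta$. For $P\in\mathcal P_p$,*

$$
\mathrm{Var}(\hat\mu)\le\frac{\sigma^2}n+O\Big(\frac{(\varepsilon n)^{-2+2/p}}\eta\Big),\qquad\mathbb EN\le(1+O(\eta))\,n,
$$

*and $\mathbb EN^\rho<\infty$ for every $0<\rho<r$.*

*Proof.* If $\mathbb E|X|<\infty$, then Lemma 4.2 with $(a,\kappa)=(1,1)$ gives

$$
\sum_s\mathbb E|G_s|\le\sum_s\mathbb E\big[b_s-b_{s+1}+2R_{s+1}u_s\big]<\infty.
$$

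By Fubini's theorem, $Y$ is integrable and $\mathbb EY=\sum_s\mathbb EG_s$. By (2) and Lemma 4.3 this sum equals $\mu-\mu(C_0)$. Hence $\mathbb E\hat\mu=\mu$.

Now let $P\in\mathcal P_p$. Since $p\lambda>2$, (5) gives $\Psi\lesssim C_0^2u_0^\lambda$. The variance bound follows from Lemma 4.4 and $C_0^2u_0^2=(\varepsilon n)^{-2+2/p}$. For $1\le\rho<r$, Minkowski's inequality gives

$$
\|N-n\|_\rho\le\sum_sq_s^{1/\rho}\cdot2(s+3)m_s=2n\eta^{1/\rho}\sum_s(s+3)2^{-(r/\rho-1)s}<\infty.
$$

The case $\rho=1$ is the bound on $\mathbb EN$. $\blacksquare$

For fixed $\varepsilon$, the choice $\eta=(\varepsilon n)^{1/p-1/2}$ gives variance at most $\sigma^2/n+o(1/n)$ and $\mathbb EN=(1+o(1))n$. The private estimator then matches the sample mean in its expectation and in the leading constant of its variance.

**Theorem 4.6.** *Let $p=2$, $r=1$ and $\beta>0$. There is an $L\lesssim\log(2+1/(\beta^2\varepsilon n))$ such that, with $\eta=1/(6L)$, Algorithm 2 has bias at most $\beta$, MSE $O(L/(\varepsilon n))$ and $\mathbb EN\le2n$ throughout $\mathcal P_2$.*

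*Proof.* Here $\Psi=1+\sum_kC_k^2\tau_k\le1+\frac43\mathbb EX^2\le3$. By (2) and Lemma 4.3, the squared bias is at most $\mathbb Eb_L^2\le c\,2^{-L}/(\varepsilon n)$ for an absolute constant $c$. Let $L$ be the least positive integer for which this is at most $\beta^2$. Lemma 4.4 then gives the bound on the MSE. Since $q_sm_s=\eta n$, the sample counts telescope:

$$
\mathbb EN\le n+2\eta n(\mathbb Ej_L+L)\le n+2\eta n(2L+1)\le2n.\qquad\blacksquare
$$

Under approximate privacy the remaining bias can be removed.

**Corollary 4.7.** *For $0<\delta\le1/2$ there is an $(\varepsilon,\delta)$-DP stopping rule that is exactly unbiased on $\mathcal P_2$, with $\mathbb EN\le3n$ and variance $O(\log(1/\delta)/(\varepsilon n))$.*

*Proof.* Take $r=1$, $L=\lceil\log_2(1/\delta)\rceil$ and $\eta=1/(6L)$. Append an epoch $s=L$, reached with probability $q_L\le\delta$, in which $G_L$ is the noiseless average of $X-[X]_{R_L}$ over $m_L$ fresh samples. The event $S>L$ does not depend on the stream, and conditioned on its complement the rule is $\varepsilon$-DP. The expectations now telescope to $\mu$. The new epoch adds $\eta n$ to $\mathbb EN$, and it adds at most $(\mathbb Eb_L^2+1/m_L)/q_L\lesssim L/(\varepsilon n)$ to the last sum in (6). $\blacksquare$

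**Higher Dimensions.** Theorems 4.5 and 4.6 also hold in $\mathbb R^d$ when $\varepsilon n\ge d$, with $\varepsilon/d$ in place of $\varepsilon$ in the bounds. Read $|\cdot|$ as the Euclidean norm and $[x]_C$ as projection onto a ball. Replace the noise on each average by the $\varepsilon$-DP noise with density proportional to $\exp(-\varepsilon m|z|/(2R))$, and use $\varepsilon/d$ everywhere else. With $u=d/(\varepsilon m)$, the norm of this noise has mean $2Ru$ and second moment at most $8R^2u^2$. The proofs use nothing else about the noise except that it is centered.

### 4.1 Lower Bounds

Let $P_t$ put mass $t$ at $t^{-1/p}$ and the rest at $0$, and let $P_0$ be the point mass at $0$. These distributions lie in $\mathcal P_p$ and have means $\mu_t=t^{1-1/p}$. A private rule needs about $1/(\varepsilon t)$ samples to tell $P_t$ from $P_0$. We show that a rule with low bias must sometimes run for a long time *even under $P_0$*. The costs of the different values of $t$ are thus all paid on one distribution, where they add up.

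**Theorem 4.8.** *Let $p\ge2$ and $\rho=2-2/p$. Suppose an $\varepsilon$-DP stopping rule has bias at most $\beta$ and MSE at most $\alpha^2\in(0,\infty)$ throughout $\mathcal P_p$. Then*

$$
\alpha^2\,\mathbb E_0(\varepsilon N)^\rho\ge\frac1{576p}\log\frac{\min(\alpha,1)}{4\beta}.
$$

*In particular, if $\beta=0$ then $\mathbb E_0N^{2-2/p}=\infty$.*

*Proof.* Fix $t>0$ with $4\beta\le\mu_t\le\min(\alpha,1)$. If there is no such $t$, the claim is trivial. Put $m=1/(2\varepsilon t)$.

For an integer $k\le m$, apply Fact 2.2 in both directions. On $\{N=k\}$, the output law under $P_t$ has a density with respect to the output law under $P_0$. This density lies in $[e^{-k/m},e^{k/m}]$, and so is within $2k/m$ of $1$. Fact 2.2 also gives $\Pr_t[N>m]\le e\Pr_0[N>m]$.

We have $\mathbb E_0\hat\mu^2\le\alpha^2$ and $\mathbb E_t\hat\mu^2\le(\alpha+\mu_t)^2\le4\alpha^2$. Splitting at $N=m$ and applying Cauchy–Schwarz,

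$$
\begin{aligned}
\mu_t/2&\le\mathbb E_t\hat\mu-\mathbb E_0\hat\mu\\
&\le2\,\mathbb E_0\big[|\hat\mu|N/m;\,N\le m\big]+\mathbb E_t\big[|\hat\mu|;\,N>m\big]+\mathbb E_0\big[|\hat\mu|;\,N>m\big]\\
&\le2\alpha\sqrt{\mathbb E_0[(N/m)^2;\,N\le m]}+(2\sqrt e+1)\,\alpha\sqrt{\Pr\nolimits_0[N>m]}\\
&\le6\alpha\sqrt{\mathbb E_0\min\{1,(N/m)^2\}}.
\end{aligned}
$$

Since $\mu_t^2=t^\rho$, this says that

$$
\mathbb E_0\min\{1,(2\varepsilon tN)^2\}\ge\frac{t^\rho}{144\alpha^2}.\tag{7}
$$

Integrate (7) against $t^{-\rho-1}dt$ over the admissible values of $t$. For the left side, every $c\ge0$ satisfies

$$
\int_0^\infty\min\{1,(ct)^2\}\,t^{-\rho-1}dt=c^\rho\Big(\frac1{2-\rho}+\frac1\rho\Big)\le p\,c^\rho,
$$

so its integral is at most $4p\,\mathbb E_0(\varepsilon N)^\rho$. The integral of the right side is $\frac1{144\alpha^2}\cdot\frac2\rho\log\frac{\min(\alpha,1)}{4\beta}$, and $2/\rho\ge1$. $\blacksquare$

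We also check that stopping does not improve the minimax rate of biased estimators.

**Lemma 4.9.** *If an $\varepsilon$-DP stopping rule has $\mathbb EN\le n$ and MSE at most $\alpha^2$ throughout $\mathcal P_p$, then $\alpha\ge\frac15(8\varepsilon n)^{-1+1/p}$ and $\alpha\ge1/(24\sqrt n)$.*

*Proof.* By Markov's inequality, the event $E=\{N\le4n,\ |\hat\mu|\le2\alpha\}$ has probability at least $1/2$ under every mean-zero member of $\mathcal P_p$. For $t=1/(8\varepsilon n)$, Fact 2.2 gives $\Pr_t[E]\ge1/(2e)$. Thus $\alpha\ge(\mu_t-2\alpha)/\sqrt{2e}$, which proves the first bound.

For the second, compare the distributions on $\{-1,1\}$ with means $0$ and $v=1/(6\sqrt n)$. By Pinsker's inequality, their $4n$-fold products are within total variation distance $v\sqrt{2n}<1/4$. So $E$ has probability at least $1/4$ when the mean is $v$, and $\alpha\ge(v-2\alpha)/2$. $\blacksquare$

*Proof of Theorem 1.1.* For the upper bounds, run Algorithm 2 with $\lfloor n/2\rfloor$ in place of $n$. When $p>2$, use Theorem 4.5 with $r=3/2-1/p$ and a small constant $\eta$. When $p=2$, use Theorem 4.6.

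The lower bound for $p>2$ is Lemma 4.9. For $p=2$, that lemma gives $\alpha^2\varepsilon n\ge1/200$. Theorem 4.8 then gives $\alpha^2\varepsilon n\gtrsim\log(1/(3200\beta^2\varepsilon n))$. These two inequalities together give the claim. $\blacksquare$

**Discussion.** Theorems 4.5 and 4.8 also determine how rare the long runs can be. For $p>2$, an unbiased $\varepsilon$-DP rule with bounded variance and finite $\mathbb EN^\rho$ throughout $\mathcal P_p$ exists if and only if $\rho<2-2/p$. In particular, no such rule has $\mathbb E_0N^2<\infty$, however large $p$ is.

## 5 Exponential Tails for Symmetric Distributions

The hard instances above are skewed. If $P$ is symmetric about $\mu$, then clipping around a center whose law is also symmetric about $\mu$ causes no bias. Kamath et al. (2023) obtain such a center under $(\varepsilon,\delta)$-DP from a randomly shifted grid.

We instead recenter repeatedly at the latest estimate, as Biswas et al. (2020) do for a different purpose. This defines a Markov chain whose mean tends to $\mu$. We run two copies, one a step behind the other, and sum their differences until they meet (Glynn and Rhee, 2014; Jacob et al., 2020). A shared random grid makes them meet. The grid acts only on values that are already private, so the coupling has no privacy cost.

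Fix $C>0$. Let $F(\theta)$ read $n$ fresh samples and return

$$
\theta+\frac1n\sum_i[X_i-\theta]_C+\mathsf{Lap}\Big(\frac{2C}{\varepsilon n}\Big).
$$

Let $U_0,U_1,\dots$ be independent and uniform on $[0,C/2)$. Let $\langle y\rangle_t$ be the point of $U_t+(C/2)\mathbb Z$ nearest to $y$.

> **Algorithm 3: Coupled recentering**
> 1. Set $y_1=F(\langle0\rangle_0)$, $y_1'=0$ and $\hat\mu=y_1$.
> 2. For $t=1,2,\dots$:
>    - If $\langle y_t\rangle_t=\langle y'_t\rangle_t$, **return** $\hat\mu$.
>    - Set $y_{t+1}=F(\langle y_t\rangle_t)$ and $y'_{t+1}=F(\langle y'_t\rangle_t)$, using separate batches.
>    - Add $y_{t+1}-y'_{t+1}$ to $\hat\mu$.

**Theorem 5.1.** *Algorithm 3 is $\varepsilon$-DP. Suppose $\varepsilon n\ge400$ and $C\ge16$, and let $P$ be symmetric about any $\mu\in\mathbb R$ with $\sigma^2\le1$. Then $\hat\mu$ is unbiased and has finite variance, and for some finite $Z$,*

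$$
\Pr[N\ge(2k+1)n]\le Z\,4^{1-k}\qquad\text{for all }k\ge1.
$$

*If $|\mu|\le1$, then $Z=O(1/C+1/(\varepsilon n))$ and $\mathrm{Var}(\hat\mu)\le(1+12\sqrt Z)^2\alpha_0^2$, where*

$$
\alpha_0^2=\frac{\sigma^2}n+\frac{8C^2}{(\varepsilon n)^2}+b^2,\qquad b=\mathbb E(|X-\mu|-C/2)_+.
$$

*Proof.* Privacy follows from Fact 2.1. Throughout we use $b\le\sigma^2/(2C)\le1/(2C)$.

*One step of the chain.* Write $\xi=X-\mu$ and $z=\theta-\mu$. Then $h(z)=\mathbb EF(\theta)-\mu$ is the expected projection of $\xi$ onto $[z-C,z+C]$. The function $h$ is odd and nondecreasing, and for $z\ge0$,

$$
h(z)\le\mathbb E\max(\xi,z-C)=\mathbb E(z-C-\xi)_+\le(z-C/2)_++b.
$$

Put $Q(y)=(|y-\mu|-C/4)_+$. Rounding moves a point by at most $C/4$. So for every position of the grid, the successor $y^+$ of $y$ satisfies $y^+-\mu=h+\nu$, where $|h|\le Q(y)+b$ and $\nu$ is centered with $\mathbb E\nu^2\le\alpha_0^2-b^2$.

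Let $\kappa=\varepsilon n/8$. Hoeffding's lemma and the Laplace moment generating function give

$$
\mathbb Ee^{\kappa|\nu|/C}\le2\cdot\tfrac{16}{15}\,e^{\kappa^2/(2n)}\le3e^{\kappa/16}.
$$

Define $V(y)=e^{\kappa Q(y)/C}-1$ and $\omega=3e^{-\kappa/8}$. We have $V(y^+)\le e^{\kappa(|y^+-\mu|/C-1/4)}$ and $b\le C/16$. Also $Q^2\le(C/\kappa)^2V\le8\alpha_0^2V$, because $x^2\le e^x-1$ for $x\ge0$. Hence, for every position of the grid,

$$
\mathbb EV(y^+)\le\omega(V(y)+1),\qquad\mathbb E(y^+-\mu)^2\le\alpha_0^2(16V(y)+2).\tag{8}
$$

*The meeting time.* For the analysis, continue both chains forever, using a common value of $F$ once their rounded points agree. Each is then a Markov chain with the kernel $y\mapsto y^+$. For now, allow any initial pair with $\mathbb E[V(y_1)+V(y'_1)]<\infty$.

Let $E_t$ be the event that the rounded points differed in all rounds before $t$, and set

$$
\pi_t=\Pr[E_t],\qquad W_t=\mathbb E[V(y_t)+V(y'_t);E_t],\qquad Z_t=W_{t-1}+\pi_t.
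$$

For $t\ge2$, the event $E_t$ is determined before $y_t,y'_t$ are drawn, and $y_t=y'_t$ outside it. So (8) gives

$$
W_t\le2\omega Z_t,\qquad\mathbb E(y_t-y'_t)^2\le32\alpha_0^2Z_t.
$$

A random grid separates $y$ from $y'$ with probability at most $2|y-y'|/C$. By Cauchy–Schwarz, $\pi_{t+1}\le12(\alpha_0/C)Z_t$.

Our assumptions give $\omega<0.006$ and $\alpha_0/C\le\frac1{C\sqrt n}+\frac3{\varepsilon n}+\frac1{2C^2}<0.013$. Therefore $Z_{t+1}=W_t+\pi_{t+1}\le Z_t/4$. Writing $Z=Z_2$, we obtain for all $t\ge2$

$$
\pi_t\le Z\,4^{2-t},\qquad\|y_t-y'_t\|_2\le6\alpha_0\sqrt Z\;2^{2-t}.\tag{9}
$$

*Unbiasedness.* The rounding error is uniform on $[-C/4,C/4]$, clipping is odd, and both $\xi$ and the Laplace noise are symmetric. The kernel therefore commutes with reflection about $\mu$. Apply (9) to the initial pair $(0,2\mu)$. There $y'_t$ has the law of $2\mu-y_t$, so $2|\mathbb Ey_t-\mu|\le\|y_t-y'_t\|_2\to0$. Thus the mean of the chain started at $0$ tends to $\mu$.

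Now take the initial pair of Algorithm 3, for which $W_1<\infty$ by (8). For $t\ge2$, the variable $y'_t$ has the law of $y_{t-1}$. The series $\hat\mu=y_1+\sum_{t\ge2}(y_t-y'_t)$ converges in $L^2$ by (9). Hence $\hat\mu$ has finite variance, and $\mathbb E\hat\mu=\lim_t\mathbb Ey_t=\mu$. The tail bound follows from $\Pr[N\ge(2k+1)n]=\pi_{k+1}$.

*The case $|\mu|\le1$.* Here $Q(0)=0$. This gives $\|y_1-\mu\|_2\le\alpha_0$, $W_1\le\omega$ and $\pi_2\le2(1+\alpha_0)/C$, which proves the bound on $Z$. By (9), $\|\hat\mu-\mu\|_2\le\alpha_0+12\alpha_0\sqrt Z$. $\blacksquare$

**Corollary 5.2.** *Let $\varepsilon n\ge400$ and $C=\max(16,\sqrt{8\log n})$. Algorithm 3 is unbiased for every Gaussian with $\sigma^2\le1$. For $|\mu|\le1$, as $\varepsilon n\to\infty$,*

$$
\mathbb EN=(1+o(1))\,n,\qquad\mathrm{Var}(\hat\mu)\le(1+o(1))\frac{\sigma^2}n+O\Big(\frac{\log n}{(\varepsilon n)^2}\Big).
$$

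*Proof.* Apply Theorem 5.1, noting that $b\le e^{-C^2/8}\le1/n$ and $Z\to0$. $\blacksquare$

The tail of the halting time cannot be lighter than exponential.

**Proposition 5.3.** *If an $\varepsilon$-DP stopping rule is unbiased for every $\mathcal N(\mu,1)$ and has finite variance at $\mu=0$, then $\mathbb Ee^{2\varepsilon N}=\infty$ at $\mu=0$.*

*Proof.* Let $\mathbb E_\mu$ denote expectation under $\mathcal N(\mu,1)$. Apply Fact 2.2 with $t=1$ on each event $\{N=k\}$. For every $\mu$,

$$
|\mu|\le\mathbb E_\mu|\hat\mu|\le\mathbb E_0\big[e^{\varepsilon N}|\hat\mu|\big]\le\sqrt{\mathbb E_0e^{2\varepsilon N}\cdot\mathbb E_0\hat\mu^2}.
$$

The right side does not depend on $\mu$, so it cannot be finite. $\blacksquare$

## 6 Future Directions

Our lower bounds are one-dimensional and assume pure privacy. We have not shown that the dimension and the logarithm must multiply at $p=2$, nor that the factor $\log(1/\delta)$ in Corollary 4.7 is necessary. For Gaussians, it remains to remove the factor $\log n$ in Corollary 5.2 and to find the best tail exponent for a given variance. Finally, the unbiasedness of Algorithm 3 rests only on a symmetry of the problem and on the meeting of two chains. It would be interesting to apply the same argument to private covariance estimation and linear regression.

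## A Missing Proofs

*Proof of Fact 2.1.* Fix two streams that differ in entry $i$, and condition on the coins used outside the mechanisms. The outputs on the batches that end before entry $i$ have the same law on both streams. They determine whether entry $i$ is read and, if so, its batch and its mechanism. Given those outputs, the output of that mechanism is $\varepsilon$-DP. The rest of the run, including whether and when it halts, is a randomized function of the outputs so far and of entries on which the streams agree. It is therefore post-processing. $\blacksquare$

*Proof of Fact 2.2.* We may assume that $m$ is an integer. The probability of $E$ on a given stream is a function $f$ of the first $m$ entries, and changing one entry changes $f$ by a factor of at most $e^\varepsilon$. Replace $P$ by $Q$ one coordinate at a time. Let $g(x)$ be the average of $f$ over the other coordinates when the current coordinate equals $x$. Then $\sup g\le e^\varepsilon\inf g$, so

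$$
\mathbb E_Qg-\mathbb E_Pg\le t(\sup g-\inf g)\le t(e^\varepsilon-1)\,\mathbb E_Pg.
$$

Multiplying over the $m$ coordinates proves the first inequality. The second follows from $e^\varepsilon-1\le2\varepsilon$. $\blacksquare$
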